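# Efficient approximation by neural networks with $d+d'$ nodes in each layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the node function be continuous and have a second-order Taylor expansion with a nonzero quadratic term at one point. We show that networks with $d+d'$ nodes per layer approximate every continuous map from $[0,1]^d$ to $\mathbb R^{d'}$, and we bound the number of layers by the cost of any circuit that evaluates the map. In these circuits connections are free and a table of $U$ bits costs $\sqrt U$. Consequently, $L$ layers give the uniform error $O(L^{-2s/d})$ on every Besov class of smoothness $s$ that embeds compactly in the continuous functions. Also, a ReLU or sigmoidal network with $m$ nodes, bounded depth and polynomially bounded weights can be replaced by a narrow one with $m$ layers, up to logarithmic factors. For piecewise polynomial node functions the first bound is sharp, and the second is sharp up to those factors.

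*Keywords:* Approximation; Neural network; Minimal width; Depth; Circuit

## 1. Introduction and statement of results

Gripenberg [9] proved that multilayer perceptron networks with $d+d'+2$ nodes per layer are dense in $\mathscr C(\mathbb R^d;\mathbb R^{d'})$ if the continuous node function $\sigma$ is of class $C^2$ near a point where $\sigma''\ne0$. In this paper we remove the two spare nodes, weaken the hypothesis, and show that the resulting networks need few layers.

The width has been studied extensively. Kidger and Lyons [14] obtained $d+d'+1$ for a large class of nonpolynomial node functions, and $d+d'+2$ for nonaffine polynomials. The width $d+d'$ suffices for the ReLU [10] and several of its relatives [21]; see also [12]. For monotone $\sigma$ it cannot be lowered if $d'=1$ [13,17], or if $d'\le d\in\{2,3,4,7,8\}$ [7]. When $d'$ is much larger than $d$, smaller widths can suffice [11].

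Less is known about the depth. For Lipschitz functions and smooth nonpolynomial $\sigma$, the estimate in [15] at width $d+d'+2$ is of order $\varepsilon^{-2d}$ for the error $\varepsilon$. For the ReLU and smoothness $s$, the best error with $L$ layers is of order $L^{-2s/d}$ once the width is a sufficiently large constant [18,23,24]. A related result for circuits is in [20]. For $s\le1$, Liu and Chen [16] reach this rate in the uniform norm at width $d+11$, and they also treat some other node functions. If one only assumes $\sigma''\neq0$ at a point, then [24, Theorem 5.1] gives every exponent strictly below $2s/d$, in terms of the number of weights and with no restriction on the width. See [22] for related bounds with logarithmic factors.

The closest general comparison of wide and narrow networks is due to Vardi, Yehudai and Shamir [19]. They approximate a ReLU network of width $N$ and depth $D$, outside a set of small measure, by a ReLU network of width $O(d)$ with about $N^2D^2$ parameters. At a further polynomial cost they reach width $d+2$. For the node functions considered here we obtain about $ND^2$ layers of width $d+1$, in the uniform norm.

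We write $Q=[0,1]^d$ and use the maximum norm $|\cdot|$. Logarithms are to base 2. The notation for networks is that of [9].

**Definition 1.** The set $MLP(d,d',\sigma,k,L)$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R^{d'}$, where the $A_j$ are affine, all intermediate spaces are $\mathbb R^k$, and $\sigma$ acts componentwise. For $f:Q\to\mathbb R^{d'}$ we put
$$\mathcal E_{k,L}(f)=\inf\Big\{\sup_Q|f-g| : g\in MLP(d,d',\sigma,k,L)\Big\}.$$

**Definition 2.** A *circuit* of resolution $p\ge1$ takes as input the $dp$ binary digits of a grid point $\xi\in2^{-p}\{0,\dots,2^p-1\}^d$. It has gates $j=1,\dots,n$ of sizes $b_j\ge1$.

Gate $j$ evaluates an affine form with integer coefficients in the input bits and the bits produced by earlier gates. The form must map all vectors of zeros and ones into $\{0,\dots,2^{b_j}-1\}$. Let $v_j$ be its value. The gate is either an *adder*, which produces the $b_j$ binary digits of $v_j$, or a *table*, which produces one bit $\varphi_j(v_j)$, where $\varphi_j$ is arbitrary. The *size* and the *cost* of the circuit are
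$$S=dp+\sum_{j=1}^nb_j,\qquad \Lambda=dp^2+S\log S+\sum_{\text{tables}}2^{b_j/2}.$$
The circuit *describes* $f:Q\to\mathbb R$ *within* $\varepsilon>0$ if there are real numbers $a_0,a_1$ such that
$$|f(x)-a_0-a_1v_n(\xi)|\le\varepsilon\quad\text{whenever } x\in Q,\ |x-\xi|\le2^{1-p}.$$

There is no charge for the number of bits that a gate reads. Ordinary Boolean gates are adders of size at most 2. Our main result is the following.

**Theorem 3.** *Let $d,d'\ge1$, and let $\sigma\in\mathscr C(\mathbb R;\mathbb R)$ satisfy, at some point $\tau$,*
$$\sigma(\tau+t)=\sigma(\tau)+\sigma_1t+\sigma_2t^2+o(t^2)\quad(t\to0),\qquad\sigma_2\ne0.\tag{1}$$
*Then $\bigcup_LMLP(d,d',\sigma,d+d',L)$ is dense in $\mathscr C(\mathbb R^d;\mathbb R^{d'})$ for uniform convergence on compact sets. Moreover, if each component of $f:Q\to\mathbb R^{d'}$ is described within $\varepsilon$ by a circuit of cost at most $\Lambda$, then*
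$$\mathcal E_{d+d',L}(f)\le2\varepsilon\quad\text{for all } L\ge C\,d\,d'\Lambda,$$
*where $C$ is an absolute constant.*

The first application concerns the Besov space $B^s_{q,\infty}(Q)$. Its quasi-norm is $\|f\|_{s,q}=\|f\|_{L_q}+\sup_{t>0}t^{-s}\omega_r(f,t)_q$, where $\omega_r$ is a modulus of smoothness of order $r>s$. It contains the Hölder space $C^s$ and, for $q\geq 1$, the Sobolev space $W^{s,q}$. For $s>d/q$ we identify its elements with continuous functions.

**Corollary 4.** *Assume (1), and let $0<q\le\infty$ and $s>d/q$. Then for all $f\in B^s_{q,\infty}(Q;\mathbb R^{d'})$ and $L\ge1$,*
$$\mathcal E_{d+d',L}(f)\le C(d,d',s,q)\,\|f\|_{s,q}\,L^{-2s/d}.$$

The second application concerns networks of arbitrary width with another node function $\rho$. We assume that $|\rho(0)|\le1$ and that $\rho$ has Lipschitz constant at most 1. We also assume that for some $\alpha\ge1$ and every $p$, a Boolean circuit with $O(p^\alpha)$ gates maps each multiple $t$ of $2^{-p}$ in $[-2^p,2^p]$ to a multiple of $2^{-p}$ within $2^{-p}$ of $\rho(t)$. Numbers are written in two's complement with $O(p)$ digits. The ReLU satisfies this with $\alpha=1$, and $\tanh$ and the logistic function satisfy it with some $\alpha$.

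**Corollary 5.** *Assume (1). Let $f:Q\to\mathbb R^{d'}$ be given by a network with node function $\rho$, affine outputs, and $D$ hidden layers of arbitrary sizes. Connections may skip layers. Suppose that there are $m$ input and hidden nodes in all, and that all weights and thresholds have modulus at most $B\ge1$. For $0<\varepsilon\le1$ put $p=\lceil(D+1)\log(4mB)+\log(4/\varepsilon)\rceil$. Then*
$$\mathcal E_{d+d',L}(f)\le\varepsilon\quad\text{for all } L\ge C(\rho)\,d\,d'\big(mp^\alpha\log(mp)+dp^2\big).$$

Thus the depth is governed by the number of nodes of the given network, although that network may have of the order of $m^2$ weights. The dependence on $d$ and $d'$ is polynomial. A standard argument shows that neither corollary can be substantially improved.

**Proposition 6.** *Let $\sigma$ be piecewise polynomial with finitely many pieces, let $d'=1$, and fix any width $k$.*

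(i) *Under the assumptions on $s,q$ in Corollary 4, $\sup_{\|f\|_{s,q}\le1}\mathcal E_{k,L}(f)\ge c_0L^{-2s/d}$.*

(ii) *If $d\ge2$, then for each $N$ there is a family of ReLU networks with two hidden layers, $7N$ hidden nodes and $B=N+1$, such that $\mathcal E_{k,L}(f)<1/2$ for all its members only if $L\ge c_0N$.*

*Here $c_0>0$ is independent of $L$ and $N$.*

In the situation of (ii), Corollary 5 gives $O(N\log^2N)$ layers. For $d'=1$ and $\sigma(t)=t^3$ or $\sigma(t)=\max(t,0)^2$, both the width and the rate in Corollary 4 are best possible, for every $d\ge1$. We do not claim that the rate is optimal for every $\sigma$; for the logistic function this is an open question [24]. As in [9], the weights of the narrow network are not bounded.

Several ingredients of the proof come from earlier work. Passing values through a nearly linear part of $\sigma$ is taken from [9]. Running a computation forwards and backwards in a few registers goes back to [4], and saving a register by taking limits goes back to [5]. The use of shears and vector fields is in the spirit of [1]. Storing data in the digits of a number is used in [3,19,23], and digits are extracted by polynomial iteration in [24]. The shifted grids are those of Kolmogorov's superposition theorem. Corollary 4 uses sparse multilevel coefficients, as in [18], and the cascade of Bloom filters from [6]. The main new steps are Lemma 7 and the evaluation of a whole circuit by a composition of polynomials in one variable.

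## 2. Proof of Theorem 3

In this section $C$ denotes absolute constants. Limits of maps are uniform on compact sets.

Let $\mathcal N_k(L)$ be the closure of $MLP(k,k,\sigma,k,L+1)$, so that $L$ counts hidden layers. The set $\mathcal N_k(0)$ consists of the affine maps, and $\mathcal N_k(L)\circ\mathcal N_k(L')\subset\mathcal N_k(L+L')$.

For $\eta>0$ there is $\phi_\eta\in\mathcal N_1(1)$ with
$$\phi_\eta(t)=t+\eta t^2+o(\eta)\quad(\eta\to0).\tag{2}$$
If $\sigma_1\ne0$, take $\phi_\eta(t)=\sigma_2\big(\sigma(\tau+\eta\sigma_1t/\sigma_2)-\sigma(\tau)\big)/(\eta\sigma_1^2)$. If $\sigma_1=0$, then $t^2\in\mathcal N_1(1)$ by (1), and completing the square gives $t+\eta t^2\in\mathcal N_1(1)$. In particular the identity belongs to $\mathcal N_1(1)$. Hence $\mathcal N_k(L)$ increases with $L$, and further coordinates can be carried along unchanged with one node each.

For a polynomial $g$ on $\mathbb R^m$ define the shear $T_g(x,y)=(x,y+g(x))$ of $\mathbb R^{m+1}$, and put
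$$\ell(g)=\inf\{L:T_g\in\mathcal N_{m+1}(L)\},\qquad c(g)=1+\ell(g)+\log\max(1,\deg g).$$
We have $\ell(g)=0$ for affine $g$, and $\ell(g+h)\le\ell(g)+\ell(h)$. By conjugation with affine maps, $\ell(g)$ does not increase when $g$ is multiplied by a constant or subjected to an invertible affine change of variables. A bound $\ell\le L$ passes to polynomial limits. It follows also that $c$ of a linear combination is at most the sum of the values of $c$ on its terms.

Starting from $(x,0)\in\mathbb R^{d+d'}$ and applying one shear for each output, we see that
$$(g_1,\dots,g_{d'})\in\overline{MLP(d,d',\sigma,d+d',L)}\quad\text{if } L>\ell(g_1)+\dots+\ell(g_{d'}).\tag{3}$$

The next lemma shows that products and long compositions need no additional nodes. It is essential that the constant in (b) does not depend on $n$.

**Lemma 7.** *Let $g,\tilde g$ be polynomials on $\mathbb R^m$, and let $h,h_1,\dots,h_n$ be polynomials on $\mathbb R$. Then*

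(a) $c(g\tilde g)\le C(c(g)+c(\tilde g))$;

(b) $c(h_n\circ\dots\circ h_1\circ g)\le C\big(c(g)+\sum_jc(h_j)\big)$;

(c) $c(h)\le C(1+\deg h)$.

**Proof.** The contributions of the degrees clearly satisfy these bounds, so we only estimate $\ell$. Put $k=m+1$. Call a map $\Phi$ of $\mathbb R^k$ *$L$-reversible* if $\Phi$ and $\Phi^{-1}$ are polynomial maps in $\mathcal N_k(L)$. For example, $T_g$ is $\ell(g)$-reversible. For a vector field $V$ write $\Phi^*V=(D\Phi)^{-1}(V\circ\Phi)$.

Let $\Phi$ be $L$-reversible, let $V$ be either affine or the field $z_k^2\mathbf e_k$, and put $W=\Phi^*V$. We claim that
$$\ell\big(W_k(\cdot,0)\big)\le2L+1.\tag{4}$$
There are maps $F_\eta=\mathrm{id}+\eta V+o(\eta)$ in $\mathcal N_k(1)$; for the second choice of $V$ this is (2). Then
$$\Phi^{-1}\circ F_\eta\circ\Phi=\mathrm{id}+\eta W+o(\eta)$$
belongs to $\mathcal N_k(2L+1)$. Multiply the last coordinate by $\eta$ before applying this map, and divide it by $\eta$ afterwards. The result is
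$$(x,y)\mapsto\big(x+O(\eta),\ y+W_k(x,\eta y)+o(1)\big),$$
and (4) follows as $\eta\to0$.

For $\Phi=T_g$ and $V=z_k^2\mathbf e_k$ we have $W=(y+g(x))^2\mathbf e_k$. Thus $\ell(g^2)\le2\ell(g)+1$, and polarization gives
$$\ell(g\tilde g)\le4\ell(g)+4\ell(\tilde g)+2.\tag{5}$$
This proves (a), and shows that $\ell$ is finite on all polynomials.

Next we extend (4) to the other components of $W$. If $a$ is an affine function on $\mathbb R^m$ and $t\in\mathbb R$, then $\Phi\circ T_{ta}$ is $L$-reversible. By (4), the polynomial
$$W_k(x,ta(x))-t\sum_{i=1}^m(\partial_ia)\,W_i(x,ta(x))$$
has $\ell\le2L+1$. Its derivative at $t=0$ is a limit of difference quotients, so it has $\ell\le4L+2$. For $a=1$ this derivative is $u=\partial_kW_k(\cdot,0)$. For $a=x_i$ it is $x_iu-W_i(\cdot,0)$. Applying (5) to $x_iu$ and subtracting, we get
$$\ell\big(W_i(\cdot,0)\big)\le20L+12,\qquad1\le i\le k.\tag{6}$$

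To prove (b), we first work in the plane. For $\delta\ne0$ the map
$$H_j(z_1,z_2)=(h_j(z_1)+\delta z_2,\ z_1)$$
is $\ell(h_j)$-reversible and has Jacobian determinant $-\delta$. Hence $\Phi=H_n\circ\dots\circ H_1$ is $L$-reversible with $L=\sum_j\ell(h_j)$, and its first component satisfies
$$\Phi_1=(-\delta)^n\det\big(\Phi^*(z_1\mathbf e_1),\ \Phi^*\mathbf e_2\big).$$
By (5) and (6), $\ell(\Phi_1(\cdot,0))\le C(L+1)$. As $\delta\to0$, the polynomial $\Phi_1(\cdot,0)$ tends to $H=h_n\circ\dots\circ h_1$. Thus $\ell(H)\le C(L+1)$.

Now return to $\mathbb R^k$. The map
$$\Phi(x,y)=\big(x_1+H(y+g(x)),\ x_2,\dots,x_m,\ y+g(x)\big)$$
is a composition of two shears and is $(\ell(g)+\ell(H))$-reversible. Since $(D\Phi)^{-1}\mathbf e_1=\mathbf e_1-(\partial_1g)\mathbf e_k$, the first component of $\Phi^*(z_1\mathbf e_1)$ at $(x,0)$ is $x_1+H(g(x))$. So (b) follows from (6).

For (c), let $n=\deg h$, and compose the polynomials $(t+\delta a_j)^2$ in the order $j=0,\dots,n$. By (b), the composition has $\ell\le C(n+1)$ for all $\delta$ and $a_j$. Up to a factor 2, the same bound holds for its derivative at $\delta=0$, which is
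$$\sum_{j=0}^n2^{n+1-j}a_jt^{N_j},\qquad N_j=2^{n+1}-2^j.$$
Thus $\ell\le C(n+1)$ on the whole span of the monomials $t^{N_j}$.

The matrix $\big(\binom{N_j}{i}\big)_{0\le i,j\le n}$ is nonsingular, because the $N_j$ are distinct and $\binom Ni$ is a polynomial of degree $i$ in $N$. The span therefore contains polynomials $u_0,\dots,u_n$ with $u_i(1+t)=t^i+O(t^{n+1})$. If $h(t)=\sum_i\gamma_it^i$, then $\sum_i\gamma_i\eta^{-i}u_i(1+\eta t)\to h(t)$ as $\eta\to0$. This proves (c). $\square$

The density statement of Theorem 3 now follows from (3) and the Weierstrass theorem. In the rest of this section, applications of (a) and (b) are nested only a bounded number of times, so all constants remain absolute.

**Lemma 8.** *For each integer $P\ge1$ there is a polynomial $D_P$ with $c(D_P)\le CP$ such that $0\le D_P\le1$ on $[-2^P,2^P]$ and*
$$\big|D_P(t)-(\lfloor t\rfloor\bmod2)\big|\le2^{-2^P}\quad\text{if } |t|\le2^P,\ \operatorname{dist}(t,\mathbb Z)\ge2^{-P}.$$

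**Proof.** Let $|t|\le2^P$ and put $\theta=\pi(t-\frac12)$, so that $|\theta|\le2^{P+2}$ and $\cos\theta=\sin\pi t$. With $K=3P+4$, apply the map $u\mapsto2u^2-1$ a total of $K$ times to $1-(2^{-K}\theta)^2/2$, and call the result $w$. The map preserves $[-1,1]$, has Lipschitz constant 4 there, and doubles the argument of a cosine. Hence $w\in[-1,1]$ and
$$|w-\sin\pi t|\le4^K(2^{-K}\theta)^4\le2^{-P}.$$
If $\operatorname{dist}(t,\mathbb Z)\ge2^{-P}$, then $|\sin\pi t|\ge2^{1-P}$. In that case $w$ has the sign $(-1)^{\lfloor t\rfloor}$ and $|w|\ge2^{-P}$.

The polynomial $\psi(w)=(3w-w^3)/2$ is an odd increasing map of $[-1,1]$ onto itself. It satisfies $\psi(w)\ge5w/4$ on $[0,\frac23]$ and $1-\psi(w)\le\frac32(1-w)^2$ on $[0,1]$. Starting from $w\ge2^{-P}$, after $4P$ iterations we have $\frac32(1-w)\le\frac12$. Each further iteration replaces this quantity by at most its square. So $D_P=(1-\psi^{\circ5P}(w))/2$ has the required accuracy. It is a composition of $O(P)$ polynomials of degree at most 3, and Lemma 7 gives $c(D_P)\le CP$. $\square$

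The binary digit of $\lfloor t\rfloor$ in position $\nu\ge0$ is $\lfloor2^{-\nu}t\rfloor\bmod2$. We read it by means of $D_P(2^{-\nu}t)$, noting that $\operatorname{dist}(2^{-\nu}t,\mathbb Z)\ge2^{-\nu}\operatorname{dist}(t,\mathbb Z)$.

**Lemma 9.** *Let $b,P\ge1$ be integers and $\varphi:\{0,\dots,2^b-1\}\to\{0,1\}$. There is a polynomial $R$ with $c(R)\le C(2^{b/2}+P)$ such that $|R(t)-\varphi(v)|\le2^{-2^P}$ for all $v$ and all $t\in[v+\frac14,v+\frac34]$.*

**Proof.** We may assume that $b$ is even. Put $M=2^{b/2}$ and write $v=Mi+j$ with $0\le i,j<M$. Linear combinations of the polynomials $D_{b+3}(2^{-\nu}t)$, $0\le\nu<b$, give polynomials $I(t)$ and $J(t)$ within $M2^{-8M^2}$ of $i$ and $j$. They satisfy $c(I),c(J)\le Cb^2\le CM$.

Let $Y$ and $Z$ be the polynomials of degree less than $M$ with
$$Y(i)=\sum_{l=0}^{M-1}\varphi(Mi+l)4^{-l},\qquad Z(j)=4^j\qquad(0\le i,j<M).$$
Then $Y(i)Z(j)$ is the sum of an even integer, the bit $\varphi(v)$, and a number in $[0,\frac13]$. By Lagrange's formula, $Y$, $Z$ and their derivatives are bounded on $[-1,M]$ by $(4M)^M\le2^{2M^2}$. Therefore
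$$|Y(I(t))Z(J(t))-Y(i)Z(j)|\le2M2^{-4M^2}\le\tfrac1{12}.$$
It follows that $t'=Y(I(t))Z(J(t))+\frac13$ has distance at least $\frac14$ from $\mathbb Z$, that $|t'|\le4^M$, and that $\lfloor t'\rfloor\bmod2=\varphi(v)$. Take $R=D_{2M+P}(t')$ and apply Lemmas 7 and 8. $\square$

By (3), it remains to show the following. If a circuit of cost $\Lambda$ describes a scalar function $f$ within $\varepsilon$, then some polynomial $g$ satisfies
$$c(g)\le Cd\Lambda,\qquad\sup_Q|f-g|\le2\varepsilon.\tag{7}$$

We may assume that $\varepsilon=1$ and $f(0)=0$. The values of $f$ at points at most $2^{-p}$ apart differ by at most 2, so $|f|\le2^{p+1}$. If $v_n$ is constant on the grid, we may take $a_1=0$. Otherwise it differs at two neighbouring grid points, which gives $|a_1|\le2$.

*Step 1: splitting large adders.* Put $\kappa=\lceil\log S\rceil$, and consider an adder of size $b>\kappa$ that is not the last gate. Its form can be written as $\sum_iw_i\beta_i$ with at most $S$ terms. Here each $\beta_i$ is an available bit, the complement of one, or the constant 1, and the $w_i$ are integers with $0\le w_i<2^b$.

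Let $w_{i\nu}$ be the digits of $w_i$ in base $2^\kappa$. Replace the gate by adders of size $2\kappa$ with the forms
$$y_\nu=\sum_iw_{i\nu}\beta_i+\lfloor2^{-\kappa}y_{\nu-1}\rfloor,\qquad0\le\nu<\lceil b/\kappa\rceil,\quad y_{-1}=0.$$
The last term is a linear form in the upper $\kappa$ digits of $y_{\nu-1}$. The new forms take values between $0$ and $2^\kappa(2^\kappa-1)+2^\kappa-1<2^{2\kappa}$. The lower $\kappa$ digits of the $y_\nu$ together give the digits of the original sum.

Doing this for all such adders increases $S$ by a factor of at most 4. So we may assume that every adder other than the last gate has size at most $2\lceil\log S\rceil$. Since $b^2\le C2^{b/2}$, we then have
$$\sum_{j<n}b_j(b_j+\log S)\le C\Lambda.\tag{8}$$

*Step 2: running the circuit in one variable.* For $i\ge j$, let $v_i^{(j)}$ be the value of the form of gate $i$ when the bits produced by gates $j,j+1,\dots$ are replaced by zero. Then $0\le v_i^{(j)}<2^{b_i}$ and $v_j^{(j)}=v_j$. We store all these partial sums in one number by setting
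$$e_j=\sum_{i\le j}(b_i+3)\le4S,\qquad r_j=\sum_{i\ge j}2^{-e_i}v_i^{(j)}.$$
Then
$$0\le2^{e_j}r_j-v_j\le\sum_{i>j}8^{j-i}\le\tfrac17,\qquad2^{e_n}r_n=v_n.\tag{9}$$

For a bit $\beta$, put $\gamma_\beta=\sum_i2^{-e_i}w_{i\beta}$, where $w_{i\beta}$ is the coefficient of $\beta$ in the form of gate $i$. Since $|w_{i\beta}|<2^{b_i}$, we have $|\gamma_\beta|\le\frac17$. The number $r_1$ is an affine function of the input bits with coefficients $\gamma_\beta$, and
$$r_{j+1}=r_j-2^{-e_j}v_j+\sum_{\beta\text{ produced by gate }j}\gamma_\beta\beta.\tag{10}$$
Thus a single real coefficient delivers a bit to all the gates that read it. By (10), $r_{j+1}-r_j$ is a linear combination of the $b_j$ digits of $v_j$ and, for a table, the bit $\varphi_j(v_j)$. Its coefficients are independent of the input and have modulus at most 1.

Put $P_j=b_j+\lceil\log S\rceil+3$ and $t=2^{e_j}r+\frac12$. Define the polynomial $h_j(r)$ as $r$ plus this linear combination, with the digits replaced by $D_{P_j}(2^{-\nu}t)$ and the table bit replaced by $R(t)$ from Lemma 9 with $P=P_j$. By (8),
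$$\sum_{j<n}c(h_j)\le C\Lambda.\tag{11}$$

Let $\delta=2^{-8S}$. If $|r-r_j|\le2S\delta$, then $2^{e_j}|r-r_j|\le2S2^{-4S}\le\frac1{64}$, because $S\ge2$. By (9) we then have $t\in[v_j+\frac14,v_j+\frac34]$. Every bit is therefore read with error at most $\delta$, and
$$|h_j(r)-r_{j+1}|\le|r-r_j|+(b_j+1)\delta.$$
Since $dp+\sum_j(b_j+1)\le2S$, induction shows that
$$|r-r_1|\le dp\,\delta\quad\Longrightarrow\quad\big|2^{e_n}h_{n-1}\circ\dots\circ h_1(r)-v_n\big|\le\tfrac1{64}.\tag{12}$$

*Step 3: reading the input.* Let $\lambda=1/(8(d+1))$, so that $\lambda\ge1/(8S)$. For $l=0,\dots,d$ and $x\in Q$ put
$$u_{li}(x)=(2^p-1)x_i+\frac l{d+1},\qquad\xi_l(x)=2^{-p}\big(\lfloor u_{li}(x)\rfloor\big)_{i=1}^d.$$
Then $\xi_l(x)$ is a grid point and $|x-\xi_l(x)|\le2^{1-p}$. Let $Q_l$ be the set of $x\in Q$ such that $\operatorname{dist}(u_{li}(x),\mathbb Z)\ge\lambda$ for all $i$.

Take $P=p+\lceil\log S\rceil+4$. On $Q_l$, the polynomials $D_P(2^{-\nu}u_{li}(x))$, $0\le\nu<p$, give the digits of $\xi_l(x)$ within $\delta$. Substituting them into the affine expression for $r_1$ gives a polynomial $\tilde r_l$ with $c(\tilde r_l)\le CdpP\le C\Lambda$. Put
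$$G_l=a_0+a_12^{e_n}h_{n-1}\circ\dots\circ h_1\circ\tilde r_l.$$
By (11), (12) and Lemma 7(b), there is an integer $L_0\le C\Lambda$ such that
$$c(G_l)\le L_0,\qquad|G_l-f|\le\tfrac54\ \text{ on } Q_l.\tag{13}$$

Outside $Q_l$ a crude bound will be enough. The set $Q_l$ contains a cube of side $2^{-p-2}$, on which $|G_l|\le2^{p+2}$. By the definition of $c$, we have $\deg G_l\le2^{L_0}$. Chebyshev's inequality says that a polynomial of degree $N$ bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^N$ for $|t|\ge1$. Applying it on lines through the centre of the small cube gives
$$|G_l-f|\le2^{p+3+(p+4)2^{L_0}}\quad\text{on } Q.\tag{14}$$

*Step 4: combining the grids.* Put
$$\zeta(t)=\big(D_P(t+2\lambda)-D_P(t-2\lambda)\big)^2.$$
On $[0,2^p]$ we have $0\le\zeta\le1$. Moreover $\zeta(t)\ge\frac34$ there if $\operatorname{dist}(t,\mathbb Z)\le\lambda$, and $\zeta(t)\le1/(4d)$ if $\operatorname{dist}(t,\mathbb Z)\ge3\lambda$. With $K=L_0+P+2$, define
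$$\chi_l(x)=D_K\Big(\frac1{2d}\Big(\sum_{i=1}^d\zeta(u_{li}(x))-\frac12\Big)\Big).$$
Then $c(\chi_l)\le C(K+dP)\le C\Lambda$, and $0\le\chi_l\le1$ on $Q$.

On $Q\setminus Q_l$ the argument of $D_K$ lies in $[\frac1{8d},\frac12]$, so $\chi_l\le2^{-2^K}$. By (14),
$$\chi_l|G_l-f|\le\frac1{8(d+1)}\quad\text{on } Q\setminus Q_l.\tag{15}$$

For each $x$ and $i$, at most one $l$ satisfies $\operatorname{dist}(u_{li}(x),\mathbb Z)<3\lambda$, since the shifts are $8\lambda$ apart modulo 1. As there are $d+1$ shifts, for some $l$ all $d$ distances are at least $3\lambda$. For this $l$ the argument of $D_K$ lies in $[-\frac14,-\frac1{8d}]$, and $\chi_l(x)\ge\frac12$.

Put $X=\sum_l\chi_l$ and $G=\sum_l\chi_lG_l$. Then $\frac12\le X\le d+1$ on $Q$. By (13) and (15) we have $|G-Xf|\le\frac54X+\frac18$, and hence $|G/X-f|\le\frac32$ and $|G/X|\le2^{p+2}$. Finally, let $N=2(d+1)(p+4)$ and
$$g=\frac G{d+1}\sum_{i<N}\Big(1-\frac X{d+1}\Big)^i=\frac GX\Big(1-\Big(1-\frac X{d+1}\Big)^N\Big).$$
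On $Q$ we get $|g-G/X|\le2^{p+2}e^{-(p+4)}\le\frac14$, so $|g-f|<2$. By Lemma 7,
$$c(g)\le C\big(c(G)+c(X)+N\big)\le Cd\Lambda.$$
This proves (7) and the theorem. $\square$

## 3. Proofs of Corollaries 4 and 5

We first show that sparse tables are cheap. By the *table cost* of a collection of gates we mean the sum of $2^{b_j/2}$ over its tables.

**Lemma 10.** *Let $E\subset\{0,1\}^u$ have at most $M$ elements, where $1\le M\le2^u$. Membership in $E$ can be decided by gates of total size $O(u^4)$ and table cost $O\big(\sqrt M\log(2^{u+1}/M)\big)$.*

**Proof.** Choose $b$ with $2M\le2^b<4M$, and let $w=\lceil\log(2^{u+1}/M)\rceil$. Let $H_1,\dots,H_w:\mathbb F_2^u\to\mathbb F_2^b$ be independent, uniformly random linear maps. For $z\notin E$, the probability that $H_iz\in H_i(E)$ is at most $M2^{-b}\le\frac12$. So the maps can be chosen such that
$$E'=\{z\notin E:H_iz\in H_i(E)\text{ for all } i\}$$
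has at most $2^{u-w}\le M/2$ elements.

A point lies in $E$ exactly when it passes all $w$ tests and does not lie in $E'$. Each test needs $O(u^2)$ Boolean gates and one table of size $b$. Repeat the construction with $E'$ and $M/2$. After at most $u+1$ rounds the remaining set is empty. There are $O(u^2)$ tests in all, and the table cost is at most $\sum_{j\ge0}2(w+j)\sqrt{2^{-j}M}=O(w\sqrt M)$. $\square$

**Proof of Corollary 4.** Constants may now depend on $d,d',s,q$. It suffices to construct a circuit for one component $f$. Since $B^s_{\infty,\infty}(Q)\subset B^s_{q,\infty}(Q)$, we may assume $q<\infty$. Put $\gamma=s-d/q>0$.

Fix an integer $r>s+1$, and let $\mathcal B$ be the tensor product B-spline with knots $0,\dots,r$ in each variable. By the atomic decomposition of DeVore and Popov [8, Section 5],
$$f(x)=\sum_{j\ge0}\sum_za_{jz}\mathcal B(2^jx-z),\qquad\Big(\sum_z|a_{jz}|^q\Big)^{1/q}\le C\|f\|_{s,q}2^{-\gamma j},$$
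where $z$ runs over $\{1-r,\dots,2^j-1\}^d$. On each level the splines are nonnegative and sum to 1, so the series converges uniformly. We scale $f$ so that the right-hand side of the inequality is $2^{-\gamma j-1}$. An index $z$ on level $j$ can be written with $u_j=d(j+r)$ bits.

For $i\ge1$, let $E^\pm_{ji}$ be the set of $z$ such that $\pm a_{jz}>0$ and the $i$th binary digit of $|a_{jz}|$ after the point is 1. Such coefficients have modulus at least $2^{-i}$, so
$$\#E^\pm_{ji}\le M_{ji}:=2^{q(i-\gamma j)}.$$

Given an integer $J\ge1$, keep only the digits with
$$i\le i_j:=sJ+\tfrac\gamma2|j-J|,$$
and call the resulting spline sum $f_J$. Then
$$\sup_Q|f-f_J|\le\sum_j2^{1-i_j}\le C2^{-sJ}.$$
The sets $E^\pm_{ji}$ are empty when $i<\gamma j$. Hence only pairs with $i,j\le CJ$ contribute to $f_J$.

We estimate the table cost of one membership test for each nonempty set that is kept.

Suppose first that $j\le J$. For $i\le sj$ we have $M_{ji}=2^{dj-q(sj-i)}$, so the bounds from Lemma 10 sum over these $i$ to at most $C2^{dj/2}$. There are at most $C(J-j+1)$ other values of $i$, and for each of them we use full tables of size $u_j$. The total for these levels is at most
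$$C\sum_{j\le J}(J-j+1)2^{dj/2}\le C2^{dJ/2}.$$

For $j>J$ we have
$$M_{ji}=2^{dJ-q\gamma(j-J)/2-q(i_j-i)},\qquad\log(2^{u_j+1}/M_{ji})\le C\big(1+(j-J)+(i_j-i)\big).$$
Summing the bounds from Lemma 10 over $j>J$ and $i\le i_j$ again gives at most $C2^{dJ/2}$.

The function $f_J$ has Lipschitz constant at most $2^{CJ}$. So we can choose $p\le CJ$ such that $|f_J(x)-f_J(\xi)|\le2^{-sJ}$ for $|x-\xi|\le2^{1-p}$. At a grid point $\xi$, at most $r^d$ splines on each level are nonzero, and their indices are obtained from the digits of $\xi$. Their coefficients are found with $r^d$ copies of each membership test.

The value $f_J(\xi)$ is rational, with a denominator of $O(J)$ digits that does not depend on $\xi$. Its numerator, shifted to be nonnegative, is computed exactly by elementary arithmetic with a number of Boolean gates polynomial in $J$. A last gate forms this integer from its digits.

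We have obtained a circuit of cost at most $CJ^C+C2^{dJ/2}\le C2^{dJ/2}$ that describes $f$ within $C2^{-sJ}$. For large $L$, apply Theorem 3 with $2^{dJ/2}$ comparable to a small multiple of $L$. For bounded $L$, the zero network suffices. $\square$

**Proof of Corollary 5.** Put $K=4mB$. By induction, the values in layer $j$, before and after $\rho$ is applied, have modulus at most $K^j$ on $Q$. Here the outputs form layer $D+1$.

Round all weights and thresholds towards zero to multiples of $2^{-p}$, and evaluate the network at a grid point $\xi$ as follows. At each node, form the weighted sum exactly and round it down to a multiple of $2^{-p}$. At a hidden node, then apply the Boolean circuit for $\rho$.

Let $\Delta_j$ be the largest difference, over the layers up to $j$, between the computed values and the true values at a point $x$ with $|x-\xi|\le2^{1-p}$. Then
$$\Delta_0\le2^{1-p},\qquad\Delta_j\le mB\Delta_{j-1}+(mK^{j-1}+3)2^{-p}.$$
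Induction gives $\Delta_j\le2K^j2^{-p}\le\varepsilon/2$. It also shows that all arguments passed to the circuit for $\rho$ lie in $[-2^p,2^p]$.

After multiplication by $2^{2p}$, each weighted sum is an affine form with integer coefficients in bits that are already available. Since $m\le2^p$, this form has modulus at most $2^{O(p)}$ on all vectors of zeros and ones. After adding a suitable power of 2, it is therefore evaluated by a single adder of size $O(p)$. The rounding is done by ignoring its last $p$ digits.

Each component of $f$ is thus described within $\varepsilon/2$ by a circuit of size $O(mp^\alpha)$ without tables. Theorem 3 gives the result. $\square$

## 4. Proof of Proposition 6

We use the theorem of Goldberg and Jerrum [2, Theorem 8.4]. If a class of $\{0,1\}$-valued functions has $W$ real parameters and is evaluated with at most $t$ arithmetic operations and comparisons, then its Vapnik–Chervonenkis dimension is at most $4W(t+2)$. For the signs of the functions in $MLP(d,1,\sigma,k,L)$, both $W$ and $t$ are $O(L)$. So if these functions realize all sign patterns on a finite set, that set has at most $C_1L^2$ points, where $C_1$ depends on $d,k,\sigma$.

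For (i), let $\phi$ be smooth and supported in $(0,1)^d$, with value 1 at the centre. The functions
$$N^{-s}\sum_{z\in\{0,\dots,N-1\}^d}\pm\phi(Nx-z)$$
have $r$th modulus of smoothness at most $CN^{-s}\min(1,(Nt)^r)\le Ct^s$. Their Besov quasi-norms are therefore bounded uniformly in $N$ and in the signs. If each of them is approximated with error less than $N^{-s}$, then $N^d\le C_1L^2$. Taking the least $N$ that violates this inequality proves (i).

For (ii), write $t_+=\max(t,0)$ and let $\theta_i(t)=(1-|Nt-i|)_+$ for $1\le i\le N$. Each $\theta_i$ is a linear combination of three ReLU nodes. For arbitrary bits $\beta_{ij}$, the function
$$f(x)=\sum_{i=1}^N\Big(\theta_i(x_1)+\sum_{j=1}^N\beta_{ij}\theta_j(x_2)-1\Big)_+-\frac12$$
is a network of the stated kind, and $f(x)=\beta_{ij}-\frac12$ when $(x_1,x_2)=(i/N,j/N)$. Approximating all these functions with error less than $\frac12$ realizes all sign patterns on $N^2$ points. Hence $N^2\le C_1L^2$. $\square$
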